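# Message Sums Versus Linear Combinations in Compute–Forward

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compute–forward was first posed as the problem of decoding the sum of zero-padded messages. Later work lets the code embed the messages arbitrarily in a vector space and asks only for the sum of the embedded messages. This paper determines how much that relaxation can gain for two users. On every memoryless multiple-access channel, if a pair $R_1\ge R_2>0$ is achievable in the relaxed sense, then the message sum can be decoded at rates $(R_1-R_2+R_2^2/R_1,\,R_2)$. For every rational ratio $R_2/R_1<1$, a converse for arbitrary codes shows that this is asymptotically optimal on a sequence of channels with growing alphabets. The worst-case ratio of the two sum capacities is therefore exactly $2\sqrt2-2$. We also obtain a single-letter message-sum capacity region for noiseless finite-field adders with a cost constraint on the lower-rate user. On the Gaussian channel with powers $P_1\ge P_2\ge1$, the two sum capacities differ by $\frac12\log\frac{2P_1}{P_1+P_2}+O(1/P_2)$.

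**Index Terms.** Compute–forward, multiple-access channel, linear codes, converse, sumsets

## I. Introduction

In compute–forward, the receiver of a multiple-access channel (MAC) decodes a sum rather than the individual messages. Nazer and Gastpar [2] took the messages to be vectors over a finite field, padded the shorter ones with zeros, and asked for their sum. We call this the *message sum*. It is the function that a linear network code expects, and lattice codes deliver it when the transmitters have equal powers [2], [3].

Unequal input constraints have been handled by changing the target. Nam, Chung, and Lee [4] decode a sum of lattice points modulo the coarser of two shaping lattices, and Nazer *et al.* [5] decode a sum of cosets. Lim *et al.* [1] gave this idea a general form. Their code may embed each message set in a vector space by any injective map, and the receiver decodes a *linear combination* of the embedded messages. They made this change because message sums did not appear to accommodate users with different input distributions [1, Sec. V-A].

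Was the change necessary, or could a better code deliver the message sum at the same rates? To our knowledge, this question has not been studied. Related converses concern messages of equal length [7], a fixed random ensemble [8], or the conflict between computing at one receiver and decoding at another [9].

For two users, we show that the change is necessary and find the most it can gain. Theorem 1 converts any linear-combination code into a message-sum code. The conversion loses nothing at equal rates, and it never costs the stronger user more than a quarter of its rate. Theorem 2 gives the message-sum capacity region of a noiseless adder whose lower-rate user has a cost constraint. Theorem 3 uses this region to show that the conversion cannot be improved in general. Theorem 4 treats the Gaussian MAC, where the loss in sum capacity approaches half a bit as the weaker power and the ratio of the powers both grow.

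All three converses rest on one observation. The message sum reveals the excess part of the longer message. Given that part, the two users have codebooks of the same size. Any amount by which the entropy of their sum exceeds the entropy of one codebook takes up channel output without carrying a message. We bound this excess from below by counting trees in a random Cayley graph in the discrete case, and by applying the entropy power inequality at several noise levels in the Gaussian case.

Several ingredients come from earlier work. The equal-rate coding theorem is due to Padakandla and Pradhan [6]. Superimposing a private layer on a structured layer is familiar from two-way relaying [10], and our analysis uses random binning as in [11]. The single-letter converse exploits a uniform output in the same way as [13]. The balanced trees, and the idea of counting their rooted copies, are from Bukh and Conlon [14].

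Logarithms are to base two. We write $\mathrm C(x)=\frac12\log(1+x)$, and $h_2$ is the binary entropy function. Standard tools, including the packing lemma, Mrs. Gerber's lemma, and the entropy power inequality, are used as stated in [15].

## II. Problem Statement

Consider a two-user memoryless MAC whose alphabets are finite or the real line. Every codeword of user $k$ may be required to satisfy $\sum_i c_k(x_{ki})\le n\Gamma_k$, where the cost $c_k$ attains its minimum. Messages are independent and uniform, encoders are deterministic, and $P_e$ is the average probability of error.

A *linear-combination code* of blocklength $n$ consists of

- two message sets and two encoders,
- a finite field $\mathbb F$ and injective maps $u_1,u_2$ from the message sets into some $\mathbb F^N$, and
- a decoder that estimates the sum of the two embedded messages from $Y^n$.

A *message-sum code* is the special case in which the message sets are $\mathbb F^{k_1}$ and $\mathbb F^{k_2}$ and the maps pad with zeros to length $\max(k_1,k_2)$.

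Let $\mathcal R_{\rm lin}$ and $\mathcal R_{\rm sum}$ be the sets of limits of rate pairs along sequences of such codes with $n\to\infty$ and $P_e\to0$. The field may vary along the sequence. Both sets are closed, and $\mathcal R_{\rm sum}\subseteq\mathcal R_{\rm lin}$. The sum capacities $\Sigma_{\rm lin}$ and $\Sigma_{\rm sum}$ are the largest values of $R_1+R_2$ in these sets.

**Remark 1.** The region $\mathcal R_{\rm lin}$ includes the single-combination problems of [1] with nonzero coefficients, since the coefficients can be absorbed into the maps $u_k$. It also includes combinations over $\mathbb R$. Finitely many real vectors generate a group isomorphic to some $\mathbb Z^N$, and reduction modulo a large prime keeps both maps injective.

A message can be shortened without increasing $P_e$ by freezing its last symbols at suitable values. Thus either rate in $\mathcal R_{\rm sum}$ can be lowered, and we may assume $k_1\ge k_2$ whenever $R_1\ge R_2$. We then write the message of user 1 as $(M_1,M_0)$, where $M_1$ has the same length as $M_2$. The receiver wants $(M_1+M_2,M_0)$, so Fano's inequality gives

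$$
\begin{aligned}
n(R_1-R_2)&\le I(M_0;Y^n)+o(n),\\
nR_2&\le I(M_1;Y^n|M_0,M_2)+o(n),\\
nR_2&\le I(M_2;Y^n|M_0,M_1)+o(n).
\end{aligned}\tag{1}
$$

Our converses use nothing else about the function being computed.

## III. Main Results

### A. Arbitrary Channels

**Theorem 1 (Conversion).** *Let $(R_1,R_2)\in\mathcal R_{\rm lin}$ with $R_1\ge R_2>0$, and put $\beta=R_2/R_1$. For every $r\in[0,R_2]$,*

$$\big(R_1-(1-\beta)r,\ r\big)\in\mathcal R_{\rm sum}.$$

At $r=R_2$, user 1 keeps the fraction $1-\beta+\beta^2\ge\frac34$ of its rate. By comparison, computing at equal rates guarantees the fraction $\beta$, and decoding both messages guarantees $1-\beta$. The proof is in Section IV.

### B. Finite-Field Adders

**Theorem 2 (Capacity Region).** *Let $Y=X_1+X_2$ over $\mathbb F_q$, where user 1 is unconstrained and user 2 has a feasible cost constraint $(c,\Gamma)$. Then*

$$\mathcal R_{\rm lin}=[0,\log q]\times[0,H^*],\qquad H^*=\max\{H(X):\mathsf E\,c(X)\le\Gamma\}.$$

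*A pair with $R_1\ge R_2\ge0$ lies in $\mathcal R_{\rm sum}$ if and only if*

$$R_2\le\min\{H(A|T),H(B|T)\},\qquad R_1-R_2\le\log q-H(A+B|T)\tag{2}$$

*for some pmf $p(t)p(a|t)p(b|t)$ with $A,B\in\mathbb F_q$, $\mathsf E\,c(B)\le\Gamma$, and $|\mathcal T|\le4$.*

**Example 1.** Let $q=2$, and limit the codewords of user 2 to Hamming weight $\delta n$, where $0<\delta<\frac12$. Uncoded transmission achieves $(1,h_2(\delta))$ for a linear combination. In (2), the rate $R_2=h_2(\delta)$ forces $B$ to be $\mathrm{Bern}(\delta)$ and independent of $T$. Mrs. Gerber's lemma then shows that $A\sim\mathrm{Bern}(\delta)$ is optimal, so the largest rate for user 1 is

$$R_1=1+h_2(\delta)-h_2\big(2\delta(1-\delta)\big).$$

For $\delta=0.11$, the corner point drops from $(1,0.50)$ to $(0.79,0.50)$.

The next theorem shows that the whole boundary in Theorem 1 is optimal in the worst case.

**Theorem 3 (Worst-Case Channels).** *Fix a rational $\beta\in(0,1)$. For every sufficiently large prime power $q$, there is a set $\mathcal B\subset\mathbb F_q$ with $\frac12q^\beta\le|\mathcal B|\le2q^\beta$ for which the following holds. On the channel $Y=X_1+X_2$ with $X_1\in\mathbb F_q$ and $X_2\in\mathcal B$,*

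$$\mathcal R_{\rm lin}=[0,\log q]\times[0,\log|\mathcal B|],$$

*while every pair in $\mathcal R_{\rm sum}$ with $R_1\ge R_2$ satisfies*

$$R_1+(1-\beta)R_2\le\log q+3\log\log q+O_\beta(1).\tag{3}$$

**Corollary 1.** *The infimum of $\Sigma_{\rm sum}/\Sigma_{\rm lin}$ over two-user memoryless MACs with $0<\Sigma_{\rm lin}<\infty$ is $2\sqrt2-2\approx0.828$.*

These results are proved in Section V.

### C. The Gaussian MAC

Let $Y=X_1+X_2+Z$, with unit-variance Gaussian noise and power constraints $P_1\ge P_2\ge1$. By [1, Thm. 3] with Gaussian inputs, or by [4], the region $\mathcal R_{\rm lin}$ contains $(\frac12\log P_1,\frac12\log P_2)$. The cut-set bound gives $R_k\le\mathrm C(P_k)$.

**Theorem 4 (Gaussian Message Sums).** *For every integer $J\ge1$, every pair in $\mathcal R_{\rm sum}$ with $R_1\ge R_2$ satisfies*

$$R_1+\frac{R_2-\mathrm C(2^{-J}P_2)}{J}\le\mathrm C(P_1+P_2).\tag{4}$$

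*For every $\tau\in[0,1]$, the region $\mathcal R_{\rm sum}$ contains the pair*

$$R_1=\tau\big(\mathrm C(P_1+P_2)-\tfrac12\big)+(1-\tau)\,\mathrm C(P_1),\qquad R_2=\tfrac\tau2\log\big(\tfrac12+P_2\big).\tag{5}$$

**Corollary 2.** *Uniformly in $P_1\ge P_2\ge1$,*

$$\Sigma_{\rm lin}-\Sigma_{\rm sum}=\tfrac12\log\frac{2P_1}{P_1+P_2}+O(1/P_2).$$

*If $P_2\ge2$ and $R_2=\frac\tau2\log P_2$ with $\tau\in[0,1]$, the largest message-sum rate $R_1^*$ of user 1 satisfies*

$$\mathrm C(P_1)-\frac\tau2\le R_1^*\le\mathrm C(P_1+P_2)-\frac\tau2+\frac1{\lceil\log P_2\rceil}.$$

The last two bounds meet as $P_2\to\infty$ and $P_1/P_2\to\infty$. The proofs are in Section VI.

**Example 2.** For $P_1=2^{20}$ and $P_2=2^{10}$, a linear combination can be decoded at rates $(10,5)$. For the message sum at $R_2=5$, inequality (4) with $J=1$ and the pair (5) with $\tau=1$ place the largest $R_1$ between $9.500$ and $9.503$.

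## IV. Coding Scheme and Proof of Theorem 1

### A. Superposition with Linear Hashing

All of our message-sum achievability results follow from one lemma.

**Lemma 1.** *Let $(T,V,U_1,U_2)\sim p(t)p(v,u_1|t)p(u_2|t)$ take finitely many values, with $U_k\in\mathbb F_q^N$. Let the inputs $X_1=x_1(T,V,U_1)$ and $X_2=x_2(T,U_2)$ meet the cost constraints in expectation, and put $W=U_1+U_2$. Then $(R_0+R_2,R_2)\in\mathcal R_{\rm sum}$ whenever*

$$
\begin{aligned}
0\le R_0&\le I(V;Y|T),\\
0\le R_2&\le\min\{H(U_1|V,T),H(U_2|T)\}-H(W|Y,V,T).
\end{aligned}
$$

*Proof.* Since $\mathcal R_{\rm sum}$ is closed, we may assume that the upper bounds are strict, omitting any layer of rate zero. We may also quantize $Y$ to a finite alphabet. By occasionally sending a cheapest symbol, we may assume that each cost constraint holds either strictly or for every symbol used. Choose $\delta>0$ so that $R_2+H(W|Y,V,T)+2\delta$ is below the minimum in the lemma.

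**Codebook generation.** Draw $T^n$ i.i.d. For each $m_0$, independently draw $V^n(m_0)$ conditionally i.i.d. given $T^n$. Draw uniform matrices $\mathbf F\in\mathbb F_q^{s\times nN}$ and $\mathbf G\in\mathbb F_q^{k_2\times nN}$, and uniform vectors $S_1,S_2\in\mathbb F_q^s$. Up to rounding,

$$s\log q=n\big(H(W|Y,V,T)+\delta\big),\qquad k_2\log q=nR_2.$$

**Encoding.** For each $(m_1,m_0)$, draw $U_1^n$ from its i.i.d. conditional law given $(T^n,V^n(m_0))$, further conditioned on $\mathbf FU_1^n=S_1$ and $\mathbf GU_1^n=m_1$. For each $m_2$, draw $U_2^n$ given $T^n$, conditioned on $\mathbf FU_2^n=S_2$ and $\mathbf GU_2^n=m_2$. Apply the symbol maps. If a conditioning event is impossible or a cost constraint is violated, send any admissible codeword instead.

**Decoding.** Find the unique $m_0$ for which $(T^n,V^n(m_0),Y^n)$ is jointly typical. Next find the unique $w^n$ that is jointly typical with this triple and satisfies $\mathbf Fw^n=S_1+S_2$. Output $(\mathbf Gw^n,m_0)$.

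**Analysis of the probability of error.** Consider an ideal experiment in which $(T^n,V^n(M_0),U_1^n,U_2^n)$ is i.i.d. and $(S_k,M_k)$ is *defined* as $(\mathbf FU_k^n,\mathbf GU_k^n)$.

We use the leftover hash lemma [12] in the following form. A uniformly random linear hash of an i.i.d. sequence, at a rate below its conditional entropy given i.i.d. side information, is asymptotically uniform and independent of the hash function and the side information, in total variation. Apply this to $U_1^n$ given $(T^n,V^n(M_0))$ and to $U_2^n$ given $T^n$. The two users' variables are independent given $(\mathbf F,\mathbf G,T^n)$. Hence the ideal and actual experiments are at total variation distance $o(1)$.

In the ideal experiment, the costs are met with probability tending to one. The first decoding step succeeds by the packing lemma. In the second step there are at most $2^{n(H(W|Y,V,T)+\delta/2)}$ typical candidates, and each wrong one satisfies the hash equation with probability $q^{-s}$. Thus $W^n$ is recovered with probability tending to one, and $\mathbf GW^n=M_1+M_2$. Fixing all random choices gives a deterministic code. ∎

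### B. Proof of Theorem 1

Take a linear-combination code of blocklength $n$ whose rates approach $(R_1,R_2)$ and whose error probability tends to zero. Treat one block as one use of a new channel. Its inputs are the two messages, and its output $\hat W$ is the decoder's estimate. Every input to this channel meets the original cost constraints.

Put $\tau=r/R_2$, and apply Lemma 1 with the embedded messages as $U_1$ and $U_2$. The variable $T$ selects one of three modes.

1. With probability $\tau\beta$, both messages are uniform and $V$ is constant.
2. With probability $\tau(1-\beta)$, both messages are uniform and $V=U_1$.
3. With probability $1-\tau$, user 1 has a uniform message and $V=U_1$. User 2 sends a fixed message whose conditional error probability is at most the average.

Fano's inequality gives $H(W|\hat W)=o(n)$ in every mode. In the second mode, $(W,U_2)$ determines $V$, so

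$$I(V;\hat W)\ge H(U_1)-H(U_2)-H(W|\hat W)=n(R_1-R_2)-o(n).$$

In the third mode, $I(V;\hat W)\ge nR_1-o(n)$. Moreover,

$$H(U_1|V,T)=\tau\beta\,nR_1+o(n)=nr+o(n),\qquad H(U_2|T)=nr+o(n).$$

Divide by $n$ and let $n\to\infty$. Lemma 1 gives user 2 the rate $r$, and it gives user 1 the rate

$$r+\tau(1-\beta)(R_1-R_2)+(1-\tau)R_1=R_1-(1-\beta)r.\qquad∎$$

The gain over ordinary time sharing arises because the minimum in Lemma 1 is taken after averaging over $T$. User 1 has surplus entropy in the first mode and user 2 has it in the second, and one hash across both modes uses both surpluses.

## V. Proofs of Theorems 2 and 3

### A. Proof of Theorem 2

If user 2 uses all admissible sequences and both users transmit uncoded, the output is itself a linear combination, at rates $(\log q,H^*)$. Conversely, a linear combination and one message determine the other message. Fano's inequality therefore gives $R_1\le\log q$ and $R_2\le H^*$.

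To achieve (2), let $V$ be uniform on $\mathbb F_q$ and independent of $(T,A,B)$. Apply Lemma 1 with $U_1=A$, $X_1=V+A$, and $U_2=X_2=B$. Then $H(W|Y,V,T)=0$ and $I(V;Y|T)=\log q-H(A+B|T)$.

For the converse, (1) implies

$$
\begin{gathered}
nR_2\le\min\{H(X_1^n|M_0),H(X_2^n)\}+o(n),\\
n(R_1-R_2)\le n\log q-H(Y^n|M_0)+o(n).
\end{gathered}
$$

Let $I$ be an independent uniform time index, and set

$$T=(I,M_0,X_1^{I-1},X_2^{I-1}),\qquad A=X_{1I},\qquad B=X_{2I}.$$

Since $(M_0,X_1^n)$ is independent of $X_2^n$, the variables $A$ and $B$ are independent given $T$, and

$$nH(A|T)=H(X_1^n|M_0),\qquad nH(B|T)=H(X_2^n).$$

The past inputs determine the past outputs, so $nH(A+B|T)\le H(Y^n|M_0)$. Also $\mathsf E\,c(B)\le\Gamma$.

Four continuous functionals of the pair of conditional pmfs appear in these constraints. The Fenchel–Eggleston–Carathéodory theorem therefore reduces $T$ to four values. Compactness then lets us pass to the limit in $n$. ∎

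### B. Proof of Theorem 3

We need an input alphabet that increases the entropy of every distribution to which it is added, until that distribution fills the field.

**Lemma 2.** *Fix a rational $\beta\in(0,1)$. For every sufficiently large $q$, there is a set $\mathcal B\subset\mathbb F_q$ with $\frac12q^\beta\le|\mathcal B|\le2q^\beta$ such that all independent $A\in\mathbb F_q$ and $B\in\mathcal B$ satisfy*

$$H(A+B)\ge(1-\beta)H(A)+H(B)-3\log\log q-O_\beta(1).\tag{6}$$

The proof is in the Appendix.

Restricting $X_2$ to $\mathcal B$ is a cost constraint, with cost one outside $\mathcal B$, cost zero inside, and $\Gamma=0$. Theorem 2 therefore gives $\mathcal R_{\rm lin}$. Applying (6) for each value of $T$ in (2), we obtain

$$R_1-R_2\le\log q-(2-\beta)R_2+3\log\log q+O_\beta(1),$$

which is (3). ∎

*Proof of Corollary 1.* Label the users so that a pair attaining $\Sigma_{\rm lin}$ has $R_1\ge R_2$. If $R_2=0$, a point-to-point code loses nothing. Otherwise, Theorem 1 gives

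$$\frac{\Sigma_{\rm sum}}{\Sigma_{\rm lin}}\ge\frac{1+\beta^2}{1+\beta}\ge2\sqrt2-2,$$

where the second inequality is tight at $\beta=\sqrt2-1$.

On the channels of Theorem 3, $\Sigma_{\rm lin}=(1+\beta)\log q+O(1)$ and $R_2\le\beta\log q+1$. A message-sum pair with $R_1\ge R_2$ has $R_1+R_2\le(1+\beta^2+o(1))\log q$ by (3). A pair with $R_1<R_2$ satisfies the same bound because $2\beta\le1+\beta^2$. Let $q\to\infty$, and then let $\beta\to\sqrt2-1$ through the rationals. ∎

**Remark 2.** The loss can be larger with more users. Suppose that users $2,\dots,K$ all have alphabet $\mathcal B$ and a common rate $R_2\le R_1$, and that $Y=X_1+\dots+X_K$. Include every user's past inputs in $T$ in the converse of Theorem 2, and apply (6) once for each of these users. This gives

$$R_1-R_2+\frac{1-(1-\beta)^K}{\beta}R_2\le\log q+O_\beta(\log\log q).$$

As $q\to\infty$, message sums thus attain at most the fraction $1/(2-\beta-(1-\beta)^K)$ of the uncoded rate tuple. For suitable $\beta$ and $K$, this is arbitrarily close to one half.

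## VI. Proof of Theorem 4

### A. Converse

For $t\ge1$, let $Z_t^n$ be independent i.i.d. Gaussian noise of variance $t$. Define

$$
\begin{aligned}
a(t)&=\tfrac1nI(X_1^n;X_1^n+Z_t^n|M_0),\\
b(t)&=\tfrac1nI(X_2^n;X_2^n+Z_t^n),\\
g(t)&=\tfrac1nI(X_1^n,X_2^n;X_1^n+X_2^n+Z_t^n|M_0),
\end{aligned}
$$

and put $\Delta=g(1)-R_2$. Both $M_1$ and $M_2$ have entropy $nR_2+o(n)$, so (1) gives $a(1)=R_2+o(1)$ and $b(1)=R_2+o(1)$. The first line of (1) gives

$$R_1-R_2\le\tfrac1nI(X_1^n,X_2^n;Y^n)-g(1)+o(1).$$

Consequently,

$$R_1+\Delta\le\mathrm C(P_1+P_2)+o(1).\tag{7}$$

It remains to bound $\Delta$ from below. By the chain rule,

$$g(t)-a(t)=\tfrac1nI(X_2^n;X_1^n+X_2^n+Z_t^n|M_0).$$

This is nonincreasing in $t$ by data processing, and the same holds for $g(t)-b(t)$. Hence, for all $t\ge1$,

$$g(t)-a(t)\le\Delta+o(1),\qquad g(t)-b(t)\le\Delta+o(1).\tag{8}$$

For independent $n$-vectors $D_1$ and $D_2$ with densities, the entropy power inequality implies

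$$h(D_1+D_2)\ge\tfrac12\big(h(D_1)+h(D_2)\big)+\tfrac n2.$$

Condition on $M_0$, and apply this to the two inputs, each with its own noise of variance $t$. The term $n/2$ cancels the increase in noise entropy, leaving

$$g(2t)\ge\tfrac12\big(a(t)+b(t)\big).$$

Together with (8), this gives $g(t)-g(2t)\le\Delta+o(1)$. Sum over $t=1,2,4,\dots,2^{J-1}$, and use (8) once more:

$$
\begin{aligned}
R_2+\Delta=g(1)&\le J\Delta+g(2^J)+o(1)\\
&\le(J+1)\Delta+b(2^J)+o(1).
\end{aligned}
$$

The power constraint gives $b(2^J)\le\mathrm C(2^{-J}P_2)$. Therefore $J\Delta\ge R_2-\mathrm C(2^{-J}P_2)-o(1)$, and (7) yields (4).

### B. Achievability

With probability $\tau$, let $U_1,U_2\sim\mathcal N(0,P_2)$ and $V\sim\mathcal N(0,P_1-P_2)$ be independent. With probability $1-\tau$, let $U_1=U_2=0$ and $V\sim\mathcal N(0,P_1)$. Let $T$ indicate the mode, and send $X_1=V+U_1$ and $X_2=U_2$. In the first mode,

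$$
\begin{aligned}
h(U_k)-h(U_1+U_2|Y,V)&=\tfrac12\log\big(\tfrac12+P_2\big),\\
I(V;Y)&=\tfrac12\log\frac{1+P_1+P_2}{1+2P_2}.
\end{aligned}
$$

These two quantities add up to $\mathrm C(P_1+P_2)-\frac12$. In the second mode, $I(V;Y)=\mathrm C(P_1)$.

To apply Lemma 1, reduce the powers slightly, and truncate and quantize all three variables. Use a common uniform grid for $U_1$ and $U_2$, and embed it in a prime field large enough that their sum does not wrap around. By the discretization argument of [1, Sec. VII], the discrete quantity $H(U_k)-H(W|Y,V)$ approaches at least its differential counterpart as the approximation is refined. The same holds for $I(V;Y)$ by lower semicontinuity. This proves (5). ∎

*Proof of Corollary 2.* Taking $\tau=1$ in (5) and $J=1$ in (4) gives

$$\tfrac12\log\Big(\frac14+\frac{P_2}2\Big)\le\Sigma_{\rm sum}-\mathrm C(P_1+P_2)\le\mathrm C(P_2/2).$$

The upper bound also covers pairs with $R_1<R_2$. Their sum rate is at most $2\mathrm C(P_2)$, and $(1+P_2)^2\le(1+2P_2)(1+P_2/2)$. Thus

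$$\Sigma_{\rm sum}=\tfrac12\log\frac{(P_1+P_2)P_2}2+O(1/P_2),\qquad\Sigma_{\rm lin}=\tfrac12\log(P_1P_2)+O(1/P_2),$$

which proves the first claim.

For the second claim, the lower bound follows from (5) by lowering $R_2$. This also shows that $R_1^*\ge R_2$. For the upper bound, use (4) with $J=\lceil\log P_2\rceil$, noting that $\mathrm C(2^{-J}P_2)\le\frac12$ and $R_2\ge\tau(J-1)/2$. ∎

## VII. Concluding Remarks

The freedom to choose the embedding in [1] enlarges the capacity region. For two users, it gains nothing at equal rates, and Theorems 1 and 3 determine its largest possible effect at unequal rates.

We have not determined the worst-case loss for a given number of users $K\ge3$, or whether that loss stays bounded when the users have many different rates. The exact message-sum region of the Gaussian MAC at finite power also remains open.

## Appendix: Proof of Lemma 2

Write $\beta=1-\ell/m$ with integers $1\le\ell<m$.

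**Step 1: A balanced tree.** Start with a path on *inner* vertices $1,\dots,\ell$, and put $y=(m-\ell)/\ell$. Attach $\lfloor iy\rfloor-\lfloor(i-1)y\rfloor$ new leaves to vertex $i$. Attach one more leaf, the *base*, to vertex 1. The attached leaves are the *roots*. The tree has $m$ edges and $m-\ell+1$ roots.

An interval $\{i+1,\dots,j\}$ of inner vertices meets $j-i+\lfloor jy\rfloor-\lfloor iy\rfloor$ edges, and one more if $j<\ell$. Since $\ell y$ is an integer, this is at least $(j-i)m/\ell$ in both cases. Splitting into maximal intervals shows that every set $S$ of inner vertices meets at least $|S|m/\ell$ edges.

For an edge set $F$, let $d(F)$ count the components without a root in the spanning forest whose edges are $F$. Let $S$ be the union of these components. Exactly $|S|-d(F)$ edges of $F$ meet $S$, so

$$m-|F|\ge\frac{m}{\ell}|S|-\big(|S|-d(F)\big)\ge\frac m\ell\,d(F).\tag{9}$$

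**Step 2: Choice of $\mathcal B$.** Include each element of $\mathbb F_q$ in $\mathcal B$ independently with probability $\rho=q^{-\ell/m}$. By Chebyshev's inequality, $|\mathcal B|$ is within a factor of two of $q^\beta$ with probability tending to one.

Color the tree properly in black and white. A *placement* assigns an element of $\mathbb F_q$ to each vertex. It labels each edge by the value at its black end minus the value at its white end. Call a placement *proper* if its $m$ labels are distinct. Fix the values at the roots, and let $N$ count the proper placements that extend them and have all labels in $\mathcal B$.

For an integer $s\ge1$, expand $\mathsf E N^s$ as a sum over $s$-tuples of proper placements, and choose the placements one at a time. For the next placement, let $F$ be the set of edges whose labels occurred in earlier ones. There are at most $(sm)^{|F|}$ choices for those labels, and then at most $q^{d(F)}$ placements. The other $m-|F|$ labels are new and distinct, so they contribute the factor $\rho^{m-|F|}$. By (9), $q^{d(F)}\rho^{m-|F|}\le1$. Summing over $F$ at each step gives

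$$\mathsf E N^s\le(1+sm)^{ms}.$$

Take $s=\lceil m\log q\rceil+2$ and $\Lambda=2(1+sm)^m$. Markov's inequality gives $\mathsf P\{N\ge\Lambda\}\le2^{-s}\le q^{-m}/4$. There are at most $q^m$ assignments to the roots. For large $q$, we can therefore fix a set $\mathcal B$ of the required size for which $N\le\Lambda$ for every assignment.

**Step 3: An edge bound.** Put $\kappa=8(1+sm)=O_\beta(\log q)$. For nonempty $\mathcal A,\mathcal D\subseteq\mathbb F_q$, let $E$ count the pairs $(a,z)\in\mathcal A\times\mathcal D$ with $z-a\in\mathcal B$. We claim that

$$E\le\kappa|\mathcal A|^\beta\max\{|\mathcal A|,|\mathcal D|\}.\tag{10}$$

Let $D=E/\max\{|\mathcal A|,|\mathcal D|\}$. The claim is immediate if $D\le4m$, so assume $D>4m$.

View the pairs as the edges of a bipartite graph. Repeatedly delete vertices of $\mathcal A$ with degree below $E/(2|\mathcal A|)$ and vertices of $\mathcal D$ with degree below $E/(2|\mathcal D|)$. Fewer than $E$ edges are removed, so a nonempty subgraph remains. All of its degrees exceed $2m$.

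Map white vertices of the tree into $\mathcal A$ and black vertices into $\mathcal D$. Fix the image of the base in the remaining subgraph, and grow the tree from it. The edges at any vertex have distinct labels, so at each step at least half of them avoid the labels already used. Each inner vertex thus has at least $D/4$ choices. Each other root has at least $E/(4|\mathcal S|)$ choices, where $\mathcal S\in\{\mathcal A,\mathcal D\}$ is the side containing its parent.

On the other hand, each such root lies on the side opposite its parent, and each assignment to the roots has at most $\Lambda$ extensions. Comparing the two counts gives

$$\Big(\frac D4\Big)^{\ell}\Big(\frac{E}{4|\mathcal A||\mathcal D|}\Big)^{m-\ell}\le\Lambda.$$

Since $E/(|\mathcal A||\mathcal D|)\ge D/|\mathcal A|$, it follows that $D\le4\Lambda^{1/m}|\mathcal A|^\beta\le\kappa|\mathcal A|^\beta$. This proves (10).

**Step 4: Uniform distributions.** Let $A$ and $B$ be independent and uniform on $\mathcal A$ and $\mathcal B'\subseteq\mathcal B$. Let $\nu(z)$ count the representations $z=a+b$ with $a\in\mathcal A$ and $b\in\mathcal B'$. Put $\theta=\kappa|\mathcal A|^\beta$ and $\mathcal D=\{z:\nu(z)>\theta\}$. If $\mathcal D$ is nonempty, (10) gives

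$$\theta|\mathcal D|<\sum_{z\in\mathcal D}\nu(z)\le\theta\max\{|\mathcal A|,|\mathcal D|\}.$$

The maximum must then be $|\mathcal A|$, so $\mathsf P\{A+B\in\mathcal D\}\le\theta/|\mathcal B'|$. Since $\nu\le|\mathcal B'|$ everywhere, $\mathsf E\,\nu(A+B)\le2\theta$. By Jensen's inequality,

$$
\begin{aligned}
H(A+B)&=\log|\mathcal A|+\log|\mathcal B'|-\mathsf E\log\nu(A+B)\\
&\ge(1-\beta)\log|\mathcal A|+\log|\mathcal B'|-\log(2\kappa).
\end{aligned}\tag{11}
$$

**Step 5: General distributions.** Order the probabilities of $A$ as $p_1\ge\dots\ge p_q$, and put $p_{q+1}=0$. We can generate $A$ by choosing $L=j$ with probability $j(p_j-p_{j+1})$ and then choosing uniformly among the $j$ most likely values. The rank of $A$ in this ordering is at most $L$. Comparing with the pmf proportional to the reciprocal of the rank, as in [16], gives

$$H(A)\le\mathsf E\log L+\log(1+\ln q).$$

Generate $B$ independently in the same way, with mixing variable $L'$. Apply (11) conditionally on $(L,L')$ to obtain

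$$
\begin{aligned}
H(A+B)&\ge H(A+B|L,L')\\
&\ge(1-\beta)H(A)+H(B)-\log(2\kappa)-2\log(1+\ln q).
\end{aligned}
$$

This is (6). ∎
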